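# Negative stepsizes make Gauss–Seidel converge on every real nonsingular system with nonzero diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negative stepsizes repair gradient descent ascent [SA25], and they repair multi-block ADMM on square full-rank linear systems [Gao]. The latter work asks which other algorithms can be rescued in this way. We show that Gauss–Seidel can be, with no symmetry, definiteness or monotonicity assumption. In each dimension there is one sequence of signed stepsizes for which coordinatewise Gauss–Seidel converges on every real nonsingular system with nonzero diagonal.

Given bounds on the data, the number of sweeps is polynomial when the graph of large entries has bounded depth. An exponential dependence on the depth is unavoidable. We also give one random schedule for which relaxed best-response dynamics converges almost surely to a Nash equilibrium in every game on a cube whose best responses are smooth and interior and whose equilibria are regular.

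## 1 Introduction and background

Shugart and Altschuler [SA25] showed that gradient descent ascent converges on smooth convex-concave problems once some stepsizes are negative. Gao [Gao] carried the idea to multi-block ADMM, which diverges in general [CHYY16]. With dual stepsizes of alternating sign, it solves $Ax=b$ for square full-rank $A$. Both results rely on convexity. In particular, the proof in [Gao] reduces to the convergence of Gauss–Seidel on the positive definite matrix $A^\top A$.

A toy example suggests that signed steps can do without such structure. Consider two equations with matrix

$$A=\begin{pmatrix}1&a\\a'&1\end{pmatrix},\qquad s:=\det A\neq0 .$$

Solve the first equation for $x_1$, and then update $x_2\leftarrow x_2-\alpha(Ax-b)_2$. This multiplies the error in $x_2$ by $1-\alpha s$. No single $\alpha$ works for both signs of $s$.

**Negative stepsize.** Now repeat the two updates with $-\alpha$ in place of $\alpha$. The combined factor is

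$$(1-\alpha s)(1+\alpha s)=1-\alpha^2s^2, \tag{1}$$

which lies in $(0,1)$ for small $\alpha\neq0$. This is the cancellation that motivates [Gao]. Here its role is to remove an unknown sign.

In $n$ variables one could nest this construction. That takes $n-1$ nested loops and needs nonzero leading principal minors. The question of this paper is therefore:

*Can one stepsize schedule, chosen without seeing the matrix, overcome every counterexample to Gauss–Seidel, and at what cost?*

### 1.1 Gauss–Seidel with a stepsize schedule

Let $n\ge2$, and let $A\in\mathbb R^{n\times n}$ be nonsingular with nonzero diagonal. At step $k$ we visit the coordinate $i\equiv k\pmod n$ and set

$$x_i\leftarrow x_i-\omega_k\,\frac{(Ax-b)_i}{a_{ii}}. \tag{2}$$

The choice $\omega_k\equiv1$ is Gauss–Seidel, and a constant $\omega_k$ is successive over-relaxation. Scaling the equations does not change (2), so we always normalize to $a_{ii}=1$.

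A *sweep* consists of $n$ steps, and a *word* is a finite list of sweeps with specified stepsizes. A word $w$ multiplies the error $x-x^*$ by a matrix $M_w(A)$. Norms are Euclidean or spectral unless marked otherwise.

The classical choices fail in general. A constant stepsize must lie in $(0,2)$ [Kah58]. Yet no schedule with values in $[0,2]$ handles

$$A=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\end{pmatrix}.$$

Indeed, as in the Ostrowski–Reich theorem [Ost54], a step changes the quantity $e^\top Ae$, where $e=x-x^*$, by $-\omega(2-\omega)(Ae)_i^2\le0$. This quantity is negative at $e=(1,-1,-1)$, so it cannot tend to zero from that start. All $2\times2$ principal minors vanish, so the nested construction fails as well.

**Theorem 1.** *Fix $n$.*

*(a) Let $K$ be a compact set of real nonsingular matrices with unit diagonal, and let $\eta>0$. There is a word $w$ with stepsizes in $[-\eta,\eta]$ such that $\|M_w(A)\|\le\frac12$ for all $A\in K$. Repeating $w$ gives linear convergence throughout $K$.*

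*(b) There is a single sequence $\omega_k\to0$ for which (2) converges to $A^{-1}b$ for every real nonsingular $A$ with nonzero diagonal, every $b$, and every starting point.*

We turn to the cost. Throughout, $0<\beta,\mu\le1\le L$. If the first row and column have no small entries, four sweeps per period suffice.

**Theorem 2.** *Suppose that $A$ has unit diagonal and singular values in $[\mu,L]$, and that $|a_{1j}|,|a_{j1}|\ge\beta$ for all $j$. Set*

$$h=\frac1{4\sqrt n\,L^4},\qquad \tau=h^2\beta^4\mu^2,\qquad \varepsilon=\frac{\tau\beta}{240\sqrt n\,L^3}.$$

*In each period, draw fresh independent uniform vectors $\xi,\zeta\in\{\pm1\}^{n-1}$ and run four sweeps with stepsizes*

$$(1,\ \varepsilon\xi),\qquad(1-h/\varepsilon^2,\ \varepsilon\zeta),\qquad(1,\ -\varepsilon\xi),\qquad(1-h/\varepsilon^2,\ \varepsilon\zeta). \tag{3}$$

*Then (2) converges almost surely. After $k$ periods,*

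$$(\mathbb E\|x-x^*\|^2)^{1/2}\le C(1-\tau/4)^k\|x^0-x^*\|,$$

*where $C$ is polynomial in $n,L,1/\beta,1/\mu$.*

For sparse matrices, draw an edge $i\to j$ whenever $|a_{ij}|\ge\beta$. We say that $A$ has *$\beta$-depth at most $d$* if every index can reach index $1$, and be reached from it, in at most $d$ edges.

**Theorem 3.** *(a) For all $n,L,\mu,\beta$ and $d\ge1$ there is a deterministic word $w$ of $(2nL/(\beta\mu))^{O(d)}$ sweeps, with unrestricted real stepsizes, such that $\|M_w(A)\|\le\frac14$ whenever $A$ has unit diagonal, singular values in $[\mu,L]$ and $\beta$-depth at most $d$.*

*(b) For $\mu=\beta=1$, $L=5$ and $d=n-1$, every word with this guarantee has more than $2^{n/2-1}$ sweeps. The same holds for random words of fixed length with $\|\mathbb EM_w(A)\|\le\frac14$.*

Our last result is nonlinear and global. Let $\Phi_i:[0,1]^{n-1}\to(0,1)$ be $C^2$ functions, and put $F_i(x)=x_i-\Phi_i(x_{-i})$. If the $\Phi_i$ are the best responses in a game, the zeros of $F$ are its Nash equilibria. Call the system *regular* if $DF$ is nonsingular at every zero. The analogue of (2) is

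$$x_i\leftarrow\operatorname{proj}_{[0,1]}\big(x_i-\omega_kF_i(x)\big). \tag{4}$$

**Theorem 4.** *There is a random sequence $(\omega_k)$, whose law depends only on $n$, with the following property. For every regular system and every starting point in $[0,1]^n$, iteration (4) converges almost surely to a zero of $F$.*

The closest earlier results concern stabilization of a *known* matrix. Fisher and Fuller [FF58] find a stabilizing diagonal scaling when the leading principal minors are nonzero, and Anderson and Moore [AM81] use time-varying decentralized gains. Their gains depend on the system, whereas the sequence in Theorem 1(b) does not.

Our proof borrows three ideas:

- Lie brackets can build polynomials in unknown parameters, as in ensemble control [LK09, Che19].
- Oscillation can move eigenvalues toward their mean, as in vibrational stabilization [Mee80, ACW83].
- Identity (6) below is the defining property of extremal elements [CSUW01].

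Theorem 2 is related to adjoint-free random descent [LST23], but it uses only the prescribed coordinate updates (2).

For games, Hart and Mas-Colell [HM03] rule out universal convergence of autonomous uncoupled dynamics. Iteration (4) is not autonomous. Randomized search rules that test for equilibrium are known [FY06, GL07]. Theorem 4 also searches, but its schedule never observes the play.

The main points are as follows.

- Negative stepsizes can restore convergence without convexity, and one schedule serves all real instances.
- The cost is polynomial at bounded depth and exponential in the worst case.
- We claim no rate in Theorems 1(b) and 4, and no practical advantage over standard solvers. All statements assume exact arithmetic.

## 2 Analyzing Gauss–Seidel with negative stepsizes

Put $X_i=e_ie_i^\top A$. Since $a_{ii}=1$, this is a rank-one projection. A step on coordinate $i$ multiplies the error by $I-\omega X_i$. Zero stepsizes let us skip coordinates, so any product of $k$ such factors is the matrix of a word of $k$ sweeps.

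We will use two identities. If $X^2=X$, then

$$XY(I-X)=\tfrac12\big([X,[X,Y]]+[X,Y]\big). \tag{5}$$

If $N$ has rank at most one and $N^2=0$, then

$$[N,[N,Y]]=-2NYN=-2\operatorname{tr}(NY)\,N. \tag{6}$$

Fix $K$ and $\eta$ as in Theorem 1(a). We regard each $X_i$ as a function of $A$, that is, as an element of the Banach algebra $C(K,\mathbb R^{n\times n})$ with the supremum norm. Let $\mathfrak L$ be the closed Lie subalgebra generated by $X_1,\dots,X_n$.

**Lemma 5.** *For every $Z\in\mathfrak L$, the function $e^Z$ is a uniform limit of functions $M_w$ with stepsizes in $[-\eta,\eta]$.*

**Proof.** These limits form a closed semigroup $\mathcal G$. Consider the set of all $Z$ such that $e^{tZ}\in\mathcal G$ for every real $t$. It is closed. It is a Lie algebra by the formulas

$$e^{Y+Z}=\lim_k\big(e^{Y/k}e^{Z/k}\big)^k,\qquad e^{[Y,Z]}=\lim_k\big(e^{Y/k}e^{Z/k}e^{-Y/k}e^{-Z/k}\big)^{k^2},$$

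which hold in any Banach algebra. It contains $X_i$ because $e^{tX_i}=(I+(e^{t/k}-1)X_i)^k$ for every $k$. □

It therefore suffices to find $T\in\mathfrak L$ such that every $T(A)$ is *stable*, meaning that all its eigenvalues have positive real part.

A *component* of $A$ is a strongly connected component of the graph of its nonzero entries. After the components are suitably ordered, $A$ and all $Z(A)$ with $Z\in\mathfrak L$ are block triangular. We write $Z(A)_J$ for the diagonal block on a component $J$. Taking this block respects sums and products. The block $A_J$ is nonsingular, and $X_i(A)_J=0$ for $i\notin J$.

**Lemma 6.** *If $J$ is a component of $A\in K$, then every real $|J|\times|J|$ matrix equals $Z(A)_J$ for some $Z\in\mathfrak L$.*

**Proof.** We work inside the block $J$ and drop the subscript. Let $\mathfrak g$ be the Lie algebra generated by the matrices $X_j$.

First, $\mathfrak g$ has no nonzero proper invariant subspace. Suppose an invariant subspace contains $v\ne0$. Then $X_jv=(Av)_je_j\ne0$ for some $j$, so it contains $e_j$. Since $X_le_j=a_{lj}e_l$, strong connectivity shows that it contains every coordinate vector.

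Fix $X=X_i$ and $V=\ker X$. By (5), the space $\mathfrak n=X\mathfrak g(I-X)$ lies in $\mathfrak g$. Let $V_0\subseteq V$ consist of the vectors killed by all of $\mathfrak n$. Take $v\in V_0$ and $Y\in\mathfrak g$. Then $XYv=0$, so $Yv\in V$. For $N\in\mathfrak n$ we also have

$$NYv=X[N,Y]v=0,$$

because $Nv=0$ and $[N,Y]\in\mathfrak g$. Thus $V_0$ is invariant, and hence $V_0=0$. It follows that $\mathfrak n$ contains every linear map from $V$ to $\operatorname{range}X$.

In a basis adapted to $\operatorname{range}X\oplus V$, we have found all the matrix units $E_{1k}$ in $\mathfrak g$. The transposed algebra also has no nonzero proper invariant subspace, so the same argument gives all $E_{k1}$. These units generate all matrices as a Lie algebra. □

The next lemma lets us multiply certain elements of $\mathfrak L$ by scalar functions of the unknown matrix.

**Lemma 7.** *Let $N=X_iY(I-X_i)$ with $Y\in\mathfrak L$. Let $\mathfrak I_N$ be the span of $N$ and its iterated brackets with elements of $\mathfrak L$. Let $\mathcal O_N$ be the unital algebra generated by the functions $\operatorname{tr}(NU)$, $U\in\mathfrak L$. For $Z\in\mathfrak I_N$, $U\in\mathfrak L$ and $\varphi\in\mathcal O_N$,*

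$$\varphi Z\in\mathfrak L,\qquad \operatorname{tr}(ZU)\in\mathcal O_N .$$

*Moreover, every diagonal block $Z(A)_J$ has trace zero, and it vanishes if $i\notin J$.*

**Proof.** By (5), $N\in\mathfrak L$. Each $N(A)$ has rank at most one and square zero. If $\varphi N\in\mathfrak L$, then (6) gives

$$\varphi\operatorname{tr}(NU)\,N=-\tfrac12[\varphi N,[N,U]]\in\mathfrak L .$$

By induction, $\mathcal O_NN\subseteq\mathfrak L$. Scalar functions pass through brackets, so $\varphi Z\in\mathfrak L$.

The second claim follows by repeated use of $\operatorname{tr}([U',Z]U)=\operatorname{tr}(Z[U,U'])$. The claims about blocks hold for $N$ and are preserved by brackets. □

**Lemma 8.** *There is $T\in\mathfrak L$ such that $T(A)$ is stable for every $A\in K$.*

**Proof.** By induction on $m$, we construct $T\in\mathfrak L$ such that, for every $A\in K$ and every component $J$ of $A$,

$$\operatorname{tr}T(A)_J=|J|,\qquad\text{and}\qquad T(A)_J\text{ is stable if }|J|\le m. \tag{7}$$

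For $m=1$, take $T=\sum_iX_i=A$. Now let $m\ge2$ and suppose that $T$ satisfies (7) for $m-1$.

*Step 1: the bad set is compact.* Let $\mathcal B$ be the set of pairs $(A,J)$ such that $A\in K$, $J$ is a component of size $m$, and $T(A)_J$ is not stable.

Suppose $(A_k,J)\in\mathcal B$ and $A_k\to A$. For large $k$, every nonzero entry of $A$ is nonzero in $A_k$. Hence $J$ is a union of components of $A$. By continuity, the submatrix $T(A)_J$ is not stable, so the block of one of these components is not stable. By the induction hypothesis that component has size at least $m$, so it equals $J$. Thus $\mathcal B$ is closed.

*Step 2: a correction near one bad pair.* Fix a pair in $\mathcal B$ and an index $i$ in its component. By Lemma 6 we can choose $N=X_iY(I-X_i)$ with a nonzero block there. The corresponding blocks of $\mathfrak I_N$ form a nonzero ideal of the simple Lie algebra $\mathfrak{sl}_m(\mathbb R)$, so they fill it. Choose $Z_1,\dots,Z_{m^2-1}\in\mathfrak I_N$ whose blocks form a basis. Define the functions

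$$G_{ab}=\operatorname{tr}(Z_aZ_b),\qquad g=\det G,\qquad R(T)=\sum_{a,b}(\operatorname{adj}G)_{ab}\operatorname{tr}(Z_bT)\,Z_a .$$

The trace form on $\mathfrak{sl}_m(\mathbb R)$ is nondegenerate, so $g\neq0$ at the chosen matrix. Take $c>0$ with $cg^2\le1$ on $K$. For an integer $s\ge1$, put

$$T'=T-\frac{1-(1-cg^2)^s}{g}\,R(T). \tag{8}$$

The fraction is a polynomial in $g$ that vanishes at $g=0$. By Lemma 7, $T'\in\mathfrak L$, all block traces are unchanged, and blocks not containing $i$ are unchanged.

Now take any $A\in K$, and let $J$ be its component containing $i$. Only this block contributes to the traces defining $G$ and $R(T)$.

If $|J|<m$, the blocks of the $Z_a$ are linearly dependent. Then $g(A)=0$ and nothing changes.

If $|J|=m$ and $g(A)\ne0$, these blocks form a basis of $\mathfrak{sl}_m(\mathbb R)$. Expanding the traceless matrix $T(A)_J-I$ in this basis gives $R(T)(A)_J=g(A)(T(A)_J-I)$. Hence, whenever $|J|=m$,

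$$T'(A)_J-I=(1-cg(A)^2)^s\,(T(A)_J-I).$$

*Step 3: finitely many corrections.* By compactness there are finitely many choices $(i_l,g_l,c_l)$ from Step 2 such that every $(A,J)\in\mathcal B$ has $i_l\in J$ and $g_l(A)\ne0$ for some $l$. Apply the corresponding operations (8) one after another. Smaller blocks do not change, and each block of size $m$ becomes

$$(1-\theta)I+\theta\,T(A)_J,\qquad \theta=\prod_{l:\,i_l\in J}(1-c_lg_l(A)^2)^s\in[0,1].$$

Stable blocks remain stable. On $\mathcal B$ we have $\theta\to0$ uniformly as $s\to\infty$, so the bad blocks become stable for large $s$. This proves (7) for $m$. The case $m=n$ is the lemma. □

### 2.1 Proof of Theorem 1

(a) Take $T$ from Lemma 8. The spectral radius of $e^{-T}$ in $C(K,\mathbb R^{n\times n})$ is the maximum of its pointwise spectral radii, which is less than $1$. So $\sup_K\|e^{-kT}\|\le\frac14$ for some $k$. Lemma 5 supplies a word whose matrix is uniformly within $\frac14$ of $e^{-kT}$.

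(b) Let $K_s$ be the set of unit-diagonal matrices with $\|A\|,\|A^{-1}\|\le s$. Let $w_s$ be the word from (a) for $K_s$ and $\eta=1/s$. Let $C_s\ge1$ bound all its partial products on $K_s$. In stage $s=1,2,\dots$, repeat $w_s$ a number $m_s$ of times, where $2^{-m_s}C_{s+1}\le1/s$.

A given normalized matrix lies in $K_s$ for all $s\ge s_0$. Let $E$ be the norm of the error at the start of stage $s_0$. For $s\ge s_0$, the error at the end of stage $s$ is at most $2^{-m_s}E$. It is therefore at most $E/s$ throughout stage $s+1$. □

### 2.2 Proof of Theorem 2

Partition the matrix and the error as

$$A=\begin{pmatrix}1&p^\top\\q&B\end{pmatrix},\qquad x-x^*=\begin{pmatrix}u\\y\end{pmatrix},\qquad S=B-qp^\top .$$

The first residual is $r=u+p^\top y$, and the remaining residuals are $qr+Sy$. We have $\|p\|,\|q\|\le L$ and $\|S\|\le2L^2$. Also $\|S^{-1}\|\le1/\mu$, since $S^{-1}$ is a submatrix of $A^{-1}$.

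*Two sweeps.* A step $\omega$ on coordinate $1$ fixes $y$ and multiplies $r$ by $1-\omega$. Let $B_-$ be the strictly lower triangular part of $B$, so that $\|B_-\|\le\sqrt nL$. The rest of a sweep, with stepsizes $\varepsilon\xi$, changes $y$ by $-\varepsilon R_\xi(qr+Sy)$, where

$$R_\xi=(I+\varepsilon D_\xi B_-)^{-1}D_\xi,\qquad D_\xi=\operatorname{diag}(\xi).$$

By the Neumann series, $\|R_\xi\|\le2$ and $\|R_\xi-D_\xi\|\le2\varepsilon\sqrt nL$.

The first sweep in (3) resets $r$ to zero and ends with $r=-\varepsilon p^\top R_\xi Sy$. The second begins by multiplying $r$ by $h/\varepsilon^2$. Together they multiply $y$ by

$$M_+=(I-\varepsilon R_\zeta S)(I-\varepsilon R_\xi S)+hR_\zeta\,qp^\top R_\xi S .$$

Put $G=D_\zeta qp^\top D_\xi$. Since $h\|q\|\|p\|\|S\|\le\frac12$,

$$\|M_+-(I+hGS)\|\le12\varepsilon L^2+3\varepsilon\sqrt nL\le15\varepsilon\sqrt nL^2 .$$

*Four sweeps.* The last two sweeps do the same with $-G$ in place of $G$. By the cancellation (1), a period multiplies $y$ by

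$$I-h^2(GS)^2+\Delta,\qquad\|\Delta\|\le60\varepsilon\sqrt nL^2 .$$

Set $z=\operatorname{diag}(q)^{-1}y$ and $H=\operatorname{diag}(p)\,S\operatorname{diag}(q)$. In these coordinates the period matrix is

$$I-h^2\,\zeta\zeta^\top H^\top\xi\xi^\top H+\Delta',\qquad\|\Delta'\|\le(L/\beta)\|\Delta\|\le\tau/4 .$$

The main term has mean $I-h^2H^\top H$. The transpose appears even though the algorithm never applies it.

*Contraction.* We have $\|H\|_F\le2L^4$ and $\sigma_{\min}(H)\ge\beta^2\mu$. For fixed vectors $a,v$, we have $\mathbb E[(\xi^\top a)^2(\xi^\top v)^2]\le3\|a\|^2\|v\|^2$. Therefore

$$\begin{aligned}\mathbb E\|z-h^2\zeta\zeta^\top H^\top\xi\xi^\top Hz\|^2&\le\|z\|^2-h^2\big(2-3nh^2\|H\|_F^2\big)\|Hz\|^2\\&\le(1-\tau)\|z\|^2 .\end{aligned}$$

Each period thus multiplies $(\mathbb E\|z\|^2)^{1/2}$ by at most $\sqrt{1-\tau}+\tau/4\le1-\tau/4$.

By the formulas above, every error produced during a period is at most $\|z\|$ at the start of that period times a polynomial in $n,L,1/\varepsilon$. This gives the stated bound. The squared errors have summable expectations, so convergence is almost sure. □

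### 2.3 Proof of Theorem 3

**Upper bound.** Put $\Lambda=2nL/(\beta\mu)$, $\Pi=I-X_1$ and $V=\operatorname{range}\Pi$. Say that a matrix function has *cost $k$* if it is a uniform limit, on the given class of matrices, of products of at most $k$ steps. Costs add under multiplication and are preserved under uniform limits.

The matrix $E_s=\Pi+sX_1$ is a single step. If $g_\varepsilon=I+\varepsilon Y+o(\varepsilon)$ has cost $k$, then for $t\neq0$, as $\varepsilon\downarrow0$,

$$E_{t/\varepsilon}\,g_\varepsilon\,E_{\varepsilon/t}\to I+tX_1Y\Pi,\qquad E_{\varepsilon/t}\,g_\varepsilon\,E_{t/\varepsilon}\to I+t\Pi YX_1. \tag{9}$$

Both limits have cost $k+2$.

For nonempty strings $\alpha$ over $\{2,\dots,n\}$, define $N_j=X_1X_j\Pi$ and $C_j=\Pi X_jX_1$, and then

$$\begin{aligned}N_{\alpha j}&=X_1[N_\alpha,X_j]\Pi=N_\alpha X_j\Pi-a_{1j}a_{j1}N_\alpha,\\ C_{\alpha j}&=\Pi[X_j,C_\alpha]X_1=\Pi X_jC_\alpha-a_{1j}a_{j1}C_\alpha .\end{aligned} \tag{10}$$

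These matrices square to zero. By (9), $I+tN_j$ and $I+tC_j$ have cost $3$. To extend a string, apply (9) to the group commutator of $I+\sqrt\varepsilon N_\alpha$ and the single step $e^{\sqrt\varepsilon X_j}$, and similarly for $C_\alpha$. This takes the cost from $k$ to $2k+4$. Hence $I+tN_\alpha$ and $I+tC_\alpha$ have cost $O(2^d)$ for $|\alpha|\le d$.

Define $c_\alpha,\nu_\alpha\in V$ by $c_\alpha=C_\alpha e_1$ and by $N_\alpha y=(\nu_\alpha^\top y)e_1$ for $y\in V$. We claim that the two operators

$$W_c=\sum_{|\alpha|\le d}c_\alpha c_\alpha^\top,\qquad W_o=\sum_{|\alpha|\le d}\nu_\alpha\nu_\alpha^\top$$

on $V$ have eigenvalues between $\Lambda^{-O(d)}$ and $\Lambda^{O(d)}$. The upper bounds follow from (10).

For the lower bounds, consider $X_1X_{j_1}\cdots X_{j_k}\Pi$. Insert $I=X_1+\Pi$ before $X_{j_k}$ and use (10). By induction, this product is a combination of the $N_\alpha$ with $|\alpha|\le k$, and the absolute values of the coefficients sum to $\Lambda^{O(k)}$. The same holds for $\Pi X_{j_k}\cdots X_{j_1}X_1$ and the $C_\alpha$. On the other hand,

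$$\begin{aligned}X_1X_{j_1}\cdots X_{j_k}y&=a_{1j_1}\cdots a_{j_{k-1}j_k}\,(Ay)_{j_k}\,e_1,\\ \Pi X_{j_k}\cdots X_{j_1}e_1&=a_{j_kj_{k-1}}\cdots a_{j_11}\,\Pi e_{j_k}.\end{aligned}$$

Apply these identities to the paths given by the depth assumption. For $y\in V$ and $j\ge2$, we obtain

$$|(Ay)_j|\le\Lambda^{O(d)}\max_\alpha|\nu_\alpha^\top y|,\qquad|y^\top\Pi e_j|\le\Lambda^{O(d)}\max_\alpha|c_\alpha^\top y| .$$

Since $(Ay)_1=0$, $\|Ay\|\ge\mu\|y\|$ and $\|y\|^2=\sum_{j\ge2}y_j\,y^\top\Pi e_j$, the claim follows.

The matrix $\Pi(I+C_\gamma)(I+tN_\alpha)\Pi$ acts on $V$ as $I+tc_\gamma\nu_\alpha^\top$. Pairing $t$ with $-t$ gives $I-t^2c_\gamma c_\gamma^\top\nu_\alpha\nu_\alpha^\top$. For small $t$, the product over all pairs $(\alpha,\gamma)$ is

$$I-t^2W_cW_o+O(t^4\Lambda^{O(d)}).$$

For a suitable $t=\Lambda^{-O(d)}$, it contracts the norm $\|W_o^{1/2}y\|$ by a factor $1-\Lambda^{-O(d)}$. Starting with $\Pi$ and repeating this product $\Lambda^{O(d)}$ times gives a matrix function of cost $\Lambda^{O(d)}$ and norm at most $\frac18$. An actual word within $\frac18$ of it proves (a).

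**Lower bound.** Let $P$ be the cyclic shift, with $P_{i,i+1}=1$ and indices taken modulo $n$. Put $A_c=I-cP$. For $c\in[2,4]$, this matrix has singular values in $[1,5]$ and $1$-depth at most $n-1$.

Let $M(c)$ be the matrix, or the expected matrix, of a word of $k$ sweeps. Each factor of $c$ advances the index by one, so

$$M(c)_{1j}=c^{j-1}f_j(c^n)$$

for polynomials $f_j$ of degree at most $k$. Let $f=\sum_jf_j$. Since $A_1\mathbf 1=0$, we have $M(1)\mathbf 1=\mathbf 1$, and so $f(1)=1$.

If $\|M(c)\|\le\frac14$ on $[2,4]$, then $|f|\le\frac14\sum_j2^{1-j}\le\frac12$ on $[2^n,4^n]$. Among polynomials of degree $k$ bounded by $1$ on $[-1,1]$, the Chebyshev polynomial $T_k$ is largest in absolute value at every real point outside that interval. Rescaling gives

$$1=f(1)\le\tfrac12T_k(1+2^{1-n})\le\tfrac12\cosh\big(k\,2^{1-n/2}\big).$$

Since $\cosh1<2$, it follows that $k>2^{n/2-1}$. □

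### 2.4 Proof of Theorem 4

We first show that some word leads close to an equilibrium. The idea of maximizing the set of unsatisfied players comes from [YAPY24].

**Lemma 9.** *For every system, every starting point and every $\delta>0$, some word takes (4) to a point where $\|F\|<\delta$.*

**Proof.** If $F_i(x)\ne0$, one step can move $x_i$ anywhere in $[0,1]$. Choose a reachable point $x$ for which $U=\{i:F_i(x)\ne0\}$ is as large as possible. We may assume that $U$ is nonempty.

Let $\Sigma$ be the slice of the cube on which the coordinates outside $U$ agree with $x$. Let $\Omega\subseteq\Sigma$ be the set where $F_i\neq0$ for all $i\in U$. It is open in $\Sigma$, and it has full measure because its complement is a finite union of graphs.

Every point of a small box in $\Sigma$ around $x$ is reachable. For almost every pair $(y,z)\in\Sigma^2$, changing the coordinates of $y$ to those of $z$ one at a time stays inside $\Omega$. Taking $y$ in the box, we see that almost every $z\in\Sigma$ is reachable and lies in $\Omega$.

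By maximality and continuity, $F_j$ vanishes on $\Sigma$ for every $j\notin U$. Brouwer's theorem, applied to $(\Phi_i)_{i\in U}$ on $\Sigma$, now gives a zero of $F$ in $\Sigma$. This zero is a limit of reachable points. □

For $s\ge2$, let $\mathcal F_s$ be the set of $C^1$ systems satisfying three conditions:

- $1/s\le\Phi_i\le1-1/s$ for every $i$;
- every $\nabla\Phi_i$ is bounded by $s$ and is $s$-Lipschitz;
- $\|F(x)\|+|\det DF(x)|\ge1/s$ throughout the cube.

These sets increase with $s$, and each regular system belongs to one of them. They are compact in $C^1$ by the Arzelà–Ascoli theorem.

*Local contraction.* The Jacobians at zeros of systems in $\mathcal F_s$ form a compact set of nonsingular unit-diagonal matrices. Let $w_s$ be the word from Theorem 1(a) for this set. The zeros are uniformly interior, so the projection in (4) is inactive near them.

By Taylor expansion, there are $r_s>0$ and $C_s\ge1$, uniform over $\mathcal F_s$, with the following property. Started at distance $r\le r_s$ from a zero, $w_s$ stays within $C_sr$ of that zero and ends within $\frac34r$ of it.

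*Search.* Regular interior zeros persist under $C^1$ perturbations. By compactness, there is therefore $\delta_s>0$ such that, for $F\in\mathcal F_s$, any $x$ with $\|F(x)\|<\delta_s$ lies within $r_s$ of a zero.

For a fixed word, ending in $\{\|F\|<\delta_s\}$ is an open condition on the system and the starting point. Lemma 9 and compactness give a finite set $\mathcal E_s$ of words such that, for each $F\in\mathcal F_s$ and each start, at least one of them ends there.

Every step fixes the zeros and is Lipschitz, uniformly over $\mathcal F_s$. So the words of $\mathcal E_s$, and their initial segments, multiply the distance to any zero by at most some constant $D_s\ge1$.

*The schedule.* Set

$$\varepsilon_s=\frac{\min(r_s,1/s)}{C_sD_s},$$

and choose $m_s$ with $(3/4)^{m_s}r_s\le\min(\varepsilon_s,\varepsilon_{s+1})$. Stage $s$ has $|\mathcal E_s|$ rounds. Each round runs an independent uniformly random word of $\mathcal E_s$, followed by $m_s$ copies of $w_s$. This schedule depends only on $n$.

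Fix a regular system and consider the stages with $F\in\mathcal F_s$. Call a round *successful* if it ends within $\min(\varepsilon_s,\varepsilon_{s+1})$ of a zero. Conditionally on the past, each round succeeds with probability at least $1/|\mathcal E_s|$. Each stage therefore contains a success with conditional probability at least $1-1/e$, so almost surely some round succeeds.

A round of stage $s$ that starts within $\varepsilon_s$ of a zero $x^*$ stays within $1/s$ of $x^*$. Whichever word is drawn, it ends within $\min(\varepsilon_s,\varepsilon_{s+1})$ of the same zero. After the first success this applies to every later round, so the iterates converge to $x^*$. □

### 2.5 Final remarks

**Real scalar coordinates are needed in Theorem 1(a).** Consider the complex matrices $\begin{pmatrix}1&1\\z&1\end{pmatrix}$ with $|z-1|=1$. The matrix of any word is a polynomial in $z$, and it has eigenvalue $1$ at the singular point $z=1$. By the maximum principle, its norm is at least $1$ somewhere on the circle. Writing complex numbers as real $2\times2$ blocks gives the same obstruction for block Gauss–Seidel with one stepsize per block.

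**One extra unknown removes the exponential cost.** For a unit-diagonal $A$, the system $Ax=b$ is equivalent to

$$x_0+\mathbf 1^\top x=0,\qquad\tfrac12\big(x_0\mathbf 1+(A+\mathbf 1\mathbf 1^\top)x-b\big)=0 .$$

The new matrix has unit diagonal and satisfies the hypothesis of Theorem 2 with $\beta=\frac12$. Its norm and inverse norm are polynomial in $n,\|A\|,\|A^{-1}\|$. So the lower bound in Theorem 3 concerns the equations as given.

**The role of the signs.** In [Gao], paired signed steps reduce ADMM to Gauss–Seidel on a positive definite matrix that the method already contains. In Theorems 2 and 3, the paired steps produce the positivity themselves, through $H^\top H$ and $W_cW_o$. This is why no definiteness of $A$ is needed.
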